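# The Periodic Podium Mechanism: How Far Additive Noise Can Improve on the Gaussian, Laplace and Staircase Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noise-adding mechanism sums a statistic over $n$ records, makes the sum private with one draw of data-independent noise, and post-processes the result. We determine how much the choice of noise can matter, for i.i.d. records from a finite universe and budgets $\epsilon\le1$. Any such mechanism with $\epsilon n=R\ge1$ can be simulated in total variation by the Gaussian mechanism with $\epsilon n\approx R^2$, by the Laplace or Staircase mechanism with $\epsilon n\approx R^3$, and by a non-interactive local protocol with $\epsilon^2n\approx R^4$. These bounds omit factors polylogarithmic in the size of the universe. All three exponents are optimal. A periodic version of the Podium mechanism forces them simultaneously, on a task that we construct, in the high-privacy regime where $\epsilon$ is at most about $n^{-1/2}$. At $\epsilon=1$ with negligible $\delta$, periodic noise keeps a smaller polynomial advantage.

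## I. Introduction

Differential privacy began with a simple recipe [1]: add up a statistic over the records, and perturb the total with noise that does not depend on the data. Much effort has since gone into the shape of that noise, from the Staircase mechanism [2] to recent mixtures of Gaussians [3].

Pihur's Podium mechanism [4], like the closely related piecewise mechanism [5], improves on Laplace and Staircase noise for one bounded value. Its density is a flat floor with a raised step, and Pihur attributes the gain to letting the shape vary with the input. However, the position of the step is an affine function of the input. If the two ends of the output range are glued together, the Podium mechanism adds a *single* noise distribution on a circle.

This raises two questions. Can noise on a circle, or on a torus, gain more than a constant factor over the classical shapes? And what is the most that any noise can gain, over all statistics, all post-processing and all tasks?

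We answer both in terms of $R=\epsilon n$. All our results concern i.i.d. records from a finite universe and $\epsilon\le1$, and the noisy sum must be private before post-processing.

1. Every noise-adding mechanism can be simulated by Gaussian noise, by Laplace or Staircase noise, and by local Podium reports. The costs grow as $R^2$, $R^3$ and $R^4$ (Theorem 2).
2. None of these exponents can be lowered. One purely private mechanism, the *Periodic Podium*, forces all three in the high-privacy regime (Theorem 3). This is our main result.
3. A polynomial gap persists at $\epsilon=1$ under approximate privacy (Theorem 4).

**Table I.** Sample sizes, up to logarithmic factors. The parameter $m$ indexes the tasks.

| | Enough to simulate any noise | Task of Theorem 3, $\epsilon\le m^{-1/2}$ | Task of Theorem 4, $\epsilon=1$ |
|---|---|---|---|
| Periodic noise | | $m^{1/2}/\epsilon$ | $\le m^{2/3}$ |
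| Gaussian | $R^2/\epsilon$ | $m/\epsilon$ | $\ge m^{3/4}$ |
| Laplace, Staircase | $R^3/\epsilon$ | $m^{3/2}/\epsilon$ | $\ge m^{3/4}$ |
| Local | $R^4/\epsilon^2$ | $m^2/\epsilon^2$ | $\ge m^{3/2}$ |

Earlier comparisons of noise shapes concern the error of linear queries. There, $K$-norm noise can beat Laplace noise by a polynomial factor [6]. Gaussian noise, in contrast, is nearly optimal among data-independent noises without post-processing [7], and among unbiased mechanisms [8]. To our knowledge, no other noise was known to beat the Gaussian polynomially once the statistic and the post-processing are free.

The simulation combines known tools. Its hybrid argument is the one Cheu and Ullman [9] used for pan-private lower bounds. Its estimator is the projection mechanism [10], in local [11], [12] and dimension-reduced [13] forms. Our noise has the form of an exponential mechanism [14]. It was suggested by random Fourier features [15] and by the classical hardness of Fourier sampling [16]. The lower bounds integrate by parts against a prior, as in the van Trees inequality, but to higher order.

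Section II gives definitions. Sections III and IV construct and analyze the Periodic Podium mechanism. Section V proves the simulation, and Section VI its optimality. Section VII treats $\epsilon=1$.

## II. Background

Records $X_1,\dots,X_n$ are drawn independently from an unknown distribution $P$ on a finite set $\mathcal U$. We put $\Lambda=\log(2|\mathcal U|)$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Constants written $C$ or hidden in $O(\cdot)$ are absolute. An unmarked $\|\cdot\|$ is the Euclidean or operator norm. For a signed measure, $\|\cdot\|_1$ is the total mass of its absolute value.

**Definition 1 (Differential Privacy).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-private if $\Pr[\mathcal M(x)\in E]\le e^\epsilon\Pr[\mathcal M(x')\in E]+\delta$ for all events $E$ and all datasets $x,x'$ differing in one record. It is $\epsilon$-private if $\delta=0$.

**Definition 2 (Noise-Adding Mechanism).** Let $\mathbb G$ be a second countable locally compact abelian group, such as $\mathbb R^d$, $\mathbb Z^d$ or $\mathbb T^d$. Let $\phi:\mathcal U\to\mathbb G$ be any map, and let $Z\in\mathbb G$ be independent of the data. A noise-adding mechanism outputs a randomized function of
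$$Y=\phi(X_1)+\dots+\phi(X_n)+Z .$$
We call it $(\epsilon,\delta)$-private if $Y$ is.

**Definition 3 (Classical Mechanisms).** Take $\mathbb G=\mathbb R^d$, with any $d$.

- A *Gaussian mechanism* with budget $\epsilon$ has $\|\phi(u)-\phi(u')\|\le\epsilon$ for all $u,u'$, and $Z\sim N(0,I)$.
- A *Laplace mechanism* has $\|\phi(u)-\phi(u')\|_1\le\epsilon$, and noise density proportional to $e^{-\|z\|_1}$.
- A *Staircase mechanism* has the same $\ell_1$ bound, and noise density proportional to $\exp(-\epsilon\lfloor\|z\|_1/\epsilon+1-\gamma\rfloor)$ for some $\gamma\in[0,1]$.

Our Gaussian calibration omits the usual factor $O(\sqrt{\log(1/\delta)})$. This strengthens our lower bounds, and the factor can be restored in the upper bound by shrinking the budget. The Staircase density is at most $e^\epsilon$ times the Laplace density. Bounds on probabilities and expected errors therefore pass from Laplace to Staircase at the cost of that factor.

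**Definition 4 (Local Protocol).** Users report once each, in order. Each applies to their own record an $\epsilon$-private randomizer, chosen using public randomness and the earlier reports. The protocol is *non-interactive* if the earlier reports are not used in this choice.

On inputs in $[-1,1]$ and for $\epsilon\le1$, the Podium mechanism with Pihur's parameter $s=\epsilon/3$ is $\epsilon$-private, unbiased, and bounded by $8/\epsilon$ in absolute value [4].

A *task* specifies a set of correct answers for each admissible $P$. It is *solved* if the answer is correct with probability at least $2/3$ for every such $P$.

## III. The Periodic Podium Mechanism

### A. The phase task

Fix $L$ queries $\theta=(\theta_1,\dots,\theta_L):\mathcal U\to[-1,1]^L$ and a frequency $\kappa\ge1$. Define
$$v(P)=\kappa\,\mathbb E_P\theta(X),\qquad Q(z)=\frac1{\sqrt L}\sum_{l=1}^L\cos z_l .$$
The *phase task* is to output $y\in\mathbb T^L$ with
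$$Q(y-v(P))\ge4 .$$
A random guess scores approximately $N(0,\frac12)$. The task thus asks for a statistically significant correlation with the phases $v_l(P)$, and for no accuracy on any one of them.

### B. Deriving the noise distribution

We use the statistic $\phi(u)=\kappa\theta(u)/n$, reduced modulo $2\pi$. The noise should favor points where $Q$ is large and stays large when many records change.

Let $a_0=\frac14\Pr[N(0,\frac12)\ge6]$, $H=\log(20/a_0)$ and $s=2H\kappa/(\epsilon n)$. Write $\cos^{(j)}$ for the $j$th derivative of the cosine, and put
$$M_j(z)=\max_{u_1,\dots,u_j}\Big|\frac1{\sqrt L}\sum_l\cos^{(j)}(z_l)\,\theta_l(u_1)\cdots\theta_l(u_j)\Big|,\qquad D(z)=\sum_{j\ge1}\frac{s^j}{j!}M_j(z).$$
The top of the podium is the set
$$A=\{z\in\mathbb T^L:\ Q(z)\ge6,\ D(z)\le1\}.$$
Let $\operatorname{dist}(z,A)$ be the least number of steps of the form $\phi(u)-\phi(u')$ leading from $A$ to $z$, or $\infty$ if there is no such path. The *Periodic Podium distribution* has density, relative to the uniform law on $\mathbb T^L$, proportional to
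$$f(z)=\exp\big(\max\{0,\ H-\epsilon\operatorname{dist}(z,A)\}\big).$$
It has a flat floor, a flat top, and stairs between them. The mechanism adds this noise to the sum and outputs $Y$.

The torus is only a convenience. We could add noise on $\mathbb R^L$ with density proportional to $f(z)e^{-\lambda\|z\|_1}$ and reduce modulo $2\pi$ afterwards. Both the budget and the output law are recovered as $\lambda\to0$.

## IV. Privacy and Accuracy of the Periodic Podium Mechanism

**Theorem 1 (Periodic Podium).** *The mechanism is $\epsilon$-private. If $L\ge C$ and $n\ge C(\kappa\sqrt\Lambda/\epsilon+\kappa^2)$, it answers the phase task correctly with probability at least $0.9$, for every $P$.*

*Proof.* Changing a record shifts $Y$ by one step, and a step changes $\log f$ by at most $\epsilon$. This proves privacy.

Let $z$ be uniform on $\mathbb T^L$. Each sum in $M_j(z)$ has independent centered terms bounded by $L^{-1/2}$. Hoeffding's maximal inequality gives $\mathbb EM_j\le\sqrt{2j\Lambda}$, so
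$$\mathbb ED\le se^s\sqrt{2\Lambda}\le a_0$$
when $C$ is large. The central limit theorem gives $\Pr[Q(z)\ge6]\ge2a_0$. Hence $A$ has measure at least $a_0$, and $\int f\ge a_0e^H=20$. It follows that the normalized density is at most $1/a_0$, and that $Z$ lands on the floor $\{f=1\}$ with probability at most $1/20$.

Off the floor, $Z=z+\sum_uc_u\theta(u)$ for some $z\in A$ and some coefficients with $\sum_u|c_u|\le s$. Expanding each cosine in its Taylor series gives $|Q(Z)-Q(z)|\le D(z)\le1$. So $Q(Z)\ge5$.

Finally, $Y-v(P)=Z+\zeta$, where the sampling error $\zeta$ is independent of $Z$ and $\mathbb E\zeta_l^2\le\kappa^2/n$. For fixed $\zeta$ and uniform $z$, the terms $\cos(z_l+\zeta_l)-\cos z_l$ are independent, centered and bounded by $|\zeta_l|$. Therefore
$$\mathbb E\big(Q(Z+\zeta)-Q(Z)\big)^2\le\frac{\kappa^2}{a_0n}\le\frac1{20}.$$
By Markov's inequality, $Q(Z+\zeta)\ge4$ with probability at least $0.9$. ∎

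## V. Simulating an Arbitrary Noise Distribution

**Theorem 2 (Simulation).** *Let $\epsilon,\epsilon',\alpha\in(0,1]$. Let $\mathcal M$ be an $(\epsilon,\delta)$-private noise-adding mechanism on $n$ records, and let $R=\max\{1,\epsilon n\}$. Each of the following, with budget $\epsilon'$, can reproduce the output law of $\mathcal M$ within total variation $\alpha+2n\delta$, simultaneously for all $P$:*

- *a Gaussian mechanism on $O((R/\alpha)^2\Lambda^{1/2}/\epsilon')$ records;*
- *a Laplace or Staircase mechanism on $O((R/\alpha)^3\Lambda^{3/2}/\epsilon')$ records;*
- *a non-interactive local protocol with $O((R/\alpha)^4\Lambda/\epsilon'^2)$ users, each sending one Podium report.*

*Proof.* Let $\nu_u$ be the law of $Z+\phi(u)$, and fix one of these laws as $\nu$. Clip the density of the absolutely continuous part of $\nu_u$, relative to $\nu$, to $[e^{-\epsilon},e^\epsilon]$. Write the result at $z$ as $1+2\epsilon g_z(u)$, so that $|g_z(u)|\le1$. Privacy gives
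$$\|\nu_u-(1+2\epsilon g_\cdot(u))\nu\|_1\le2\delta .$$
Define a positive semidefinite form on measures by
$$\langle P,P'\rangle_\nu=\int(\mathbb E_Pg_z)(\mathbb E_{P'}g_z)\,d\nu(z).$$
The laws of $Z+\phi(X)$ under $P$ and $P'$ are then within total variation $\epsilon\|P-P'\|_\nu+2\delta$. Adding the other records cannot increase this distance. Switching the records from $P$ to $P'$ one at a time gives
$$\mathrm{TV}(\mathcal M(P),\mathcal M(P'))\le\epsilon n\|P-P'\|_\nu+2n\delta .$$
It therefore suffices to find a distribution $\hat P$ with $\mathbb E\|\hat P-P\|_\nu\le\beta:=\alpha/R$, and to run $\mathcal M$ on synthetic records drawn from $\hat P$.

We use the following fact, valid for any positive semidefinite form. Suppose numbers $\hat c_u$ estimate the inner products of a distribution $P^*$ with the point masses, each to within $E$. Let $\hat P$ minimize $\|P'\|^2-2\sum_uP'(u)\hat c_u$ over distributions $P'$. This objective is within $2E$ of $\|P'-P^*\|^2-\|P^*\|^2$, so
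$$\|\hat P-P^*\|^2\le4E. \tag{1}$$
Below, $n'$ is the number of records used by the simulator.

*Local.* User $i$ receives an independent $z_i\sim\nu$ and sends a Podium report $y_i$ of $g_{z_i}(X_i)$. Let $\hat c_u$ be the average of $y_ig_{z_i}(u)$, and take $P^*=P$. The estimates are unbiased, and $\mathbb EE=O(\sqrt{\Lambda/n'}/\epsilon')$. By (1), $n'=O(\beta^{-4}\Lambda/\epsilon'^2)$ suffices.

*Gaussian.* Realize the point masses as Euclidean vectors $x_u$ with the same inner products, so $\|x_u\|\le1$. Let $P^*$ be the empirical distribution, for which $\mathbb E\|P^*-P\|_\nu\le n'^{-1/2}$. Use the statistic $\epsilon'x_u/2$, and put $\hat c_u=2\langle Y,x_u\rangle/(\epsilon'n')$. Then $\mathbb EE=O(\sqrt\Lambda/(\epsilon'n'))$, and $n'=O(\beta^{-2}\sqrt\Lambda/\epsilon')$ suffices.

*Laplace and Staircase.* A $d$-row matrix $G$ with independent $N(0,1/d)$ entries satisfies
$$\mathbb E\sup_{x\in2\operatorname{conv}\{\pm x_u\}}\big|\|Gx\|-\|x\|\big|=O(\sqrt{\Lambda/d})$$
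by the matrix deviation inequality [17, Thm. 9.1.1]. Fix $G$ with $d=O(\Lambda/\beta^2)$ for which this supremum is at most $\beta/3$. Then $\|Gx_u\|\le2$, so the statistic $\epsilon'Gx_u/(4\sqrt d)$ has $\ell_1$ sensitivity at most $\epsilon'$.

Apply (1) to the form given by the vectors $Gx_u$, again with $P^*$ empirical. Laplace noise satisfies $\mathbb Ee^{\langle Z,x\rangle}\le2$ when $\|x\|^2\le\frac12$, which gives $\mathbb EE=O(\sqrt d\,\Lambda/(\epsilon'n'))$. So $n'=O(\beta^{-3}\Lambda^{3/2}/\epsilon')$ suffices. Staircase noise changes only the constant. ∎

Theorem 2 transfers non-interactive local lower bounds to every noise distribution. For example, consider learning halfspaces of small margin $\gamma$ on $\{\pm1\}^d$, with $d=\lceil\gamma^{-11/5}\rceil$. Dagan and Feldman [18] show that expected error $1/4$ requires $\exp(\Omega(\gamma^{-1/5}))$ non-interactive users at budget $1$. Hence any noise-adding learner with $\epsilon\le1$, $\delta\le1/(40n)$ and expected error $1/10$ needs $\epsilon n\ge\exp(\Omega(\gamma^{-1/5}))$.

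## VI. Efficiency in the High-Privacy Regime

**Theorem 3 (Optimal Exponents).** *For every sufficiently large $m$ there are a phase task with $|\mathcal U|=2m^4$ and a prior on $P$ such that the following holds for all $0<\epsilon\le m^{-1/2}$. The Periodic Podium mechanism succeeds with probability at least $0.9$ for every $P$ once $\epsilon n\ge\sqrt m\log^9m$. Under the prior, each of the following succeeds with probability at most $0.1$:*

- *any Gaussian mechanism with $\epsilon n\le m/\log^6m$;*
- *any Laplace or Staircase mechanism with $\epsilon n\le m^{3/2}/\log^6m$;*
- *any local protocol with $\epsilon^2n\le m^2/\log^6m$.*

Here $R$ is $\sqrt m$ up to logarithms, and $\Lambda=O(\log m)$. So the exponents $2$, $3$ and $4$ in Theorem 2 cannot be reduced, even for $\delta=0$ and $\alpha=0.1$, and even at the price of a factor polynomial in $\Lambda$. Together, the two theorems show that every entry for this task in Table I is tight up to logarithms.

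The rest of this section proves Theorem 3. We show that each competitor leaves the posterior very smooth along all but $m$ of the $L=m^3$ query directions. The remaining phases are then almost uniform, and $m$ phases are too few to affect the score. Throughout, $m$ is large and $r=\lceil4\log_2m\rceil$, so that $r^5\le\log^6m$.

### A. The instance

Draw $u_1,\dots,u_{m^4}$ uniformly from $\{\pm1\}^m$, and $k_1,\dots,k_L$ uniformly from $\{\pm m^{-1/2}\}^m$, all independently. The universe consists of the $2m^4$ labeled vectors $\pm u_i$. Let $P_0$ be uniform on it, with expectation $\mathbb E_0$, and let $\Sigma=\mathbb E_0uu^\top$. With high probability,
$$\tfrac12I\preceq\Sigma\preceq2I,\qquad|\langle k_l,u\rangle|\le r,\qquad|\langle k_l,k_{l'}\rangle|\le\tfrac12\quad(l\ne l'), \tag{2}$$
and, for all index sets $S$,
$$\Big\|\sum_{i\in S}u_iu_i^\top\Big\|\le C_0(m+r|S|),\qquad m\Big\|\sum_{l\in S}k_lk_l^\top\Big\|\le C_0(m+r|S|). \tag{3}$$
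Indeed, (2) follows from Hoeffding's inequality, applied entrywise in the case of $\Sigma$. For (3), a $j\times m$ random sign matrix has norm at most $C(\sqrt j+\sqrt m+t)$ except with probability $2e^{-t^2}$ [17, Thm. 4.4.5]. Take $t^2=5j\log m$ and a union bound. We fix vectors satisfying (2) and (3).

We need two consequences. First, for every positive semidefinite $J$,
$$\#\{l:\ k_l^\top Jk_l>C_1r\operatorname{tr}(J)/m\}\le m/2. \tag{4}$$
This holds because, by (3), the sum of $k_l^\top Jk_l$ over any $\lceil m/2\rceil$ indices is $O(r\operatorname{tr}J)$.

Second, for every $g:\mathcal U\to\mathbb R$,
$$\|\mathbb E_0[gu]\|^2\le2\,\mathbb E_0g^2,\qquad\|\mathbb E_0[gu]\|^2\le Cr(\mathbb E_0|g|)^2+Cm^{-3}\,\mathbb E_0g^2. \tag{5}$$
The first bound is Cauchy–Schwarz. For the second, take a unit vector $x$ and let $S=\{i:\langle x,u_i\rangle^2>2C_0r\}$. Then (3) forces $\sum_{i\in S}\langle x,u_i\rangle^2\le2C_0m$. Now bound $\mathbb E_0[g\langle x,u\rangle]$ by Cauchy–Schwarz on $S$ and pointwise elsewhere.

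The task has $\theta_l(u)=\langle k_l,u\rangle/r$ and $\kappa=r^4\sqrt m$. Since $\kappa^2\le r^8\sqrt m/\epsilon$, Theorem 1 gives the claim about the Periodic Podium mechanism.

For the lower bounds, let $K=\{h\in\mathbb R^m:|\langle h,u\rangle|\le\frac12\text{ for all }u\in\mathcal U\}$. For $h\in K$ put
$$P_h(u)=P_0(u)(1+\langle h,u\rangle),\qquad\text{so that}\qquad v_l(P_h)=r^3\sqrt m\;k_l^\top\Sigma h .$$
Let $\pi_1$ be the law $N(0,\sigma^2I)$, with $\sigma=1/(r^2\sqrt m)$, conditioned on $K/(r+1)$. A union bound shows that this event has probability at least $\frac12$. The prior $\pi$ on $h$ is the $(r+1)$-fold convolution of $\pi_1$, and it is supported in $K$.

On each line, the density of $\pi_1$ is unimodal and at most twice the Gaussian density. Its derivative along a vector $k$ is therefore a measure with
$$\|\partial_k\pi_1\|_1\le\frac{4\|k\|}{\sqrt{2\pi}\,\sigma}\le\frac{2\|k\|}\sigma .$$
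Placing one derivative on each of $q$ factors of the convolution gives
$$\|\partial_k^q\pi\|_1\le(4r^2\sqrt m)^q\qquad(\|k\|\le2,\ q\le r). \tag{6}$$

### B. Smooth observations cannot solve the task

Let an observation $\omega$ have a density $p_h(\omega)$ that is polynomial in $h$. Call it *smooth* if there are fixed vectors $k'_1,\dots,k'_L$ of norm at most one, and sets $T(\omega)$ of at most $m$ indices, with two properties:

- $\|k_l'-k_l\|\le1/40$ whenever $l\notin T(\omega)$;
- for all $l,l'$, both choices of $k=k'_l\pm k'_{l'}$, all $h\in K$ and all $1\le q\le r$,
$$\int\mathbf 1\{l,l'\notin T(\omega)\}\,|\partial_k^qp_h(\omega)|\,d\omega\le m^{q/2}. \tag{7}$$

**Lemma 1.** *An answer computed from a smooth observation is correct with probability at most $0.04$ under the prior.*

*Proof.* Fix the coins of the post-processing, so that the answer is a function $y(\omega)$. Let
$$Q'=L^{-1/2}\sum_{l\notin T(\omega)}\cos(y_l-v_l).$$
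It differs from the score by at most $m/\sqrt L=m^{-1/2}$.

Expand $Q'^2$ by the product formula for cosines. The constant terms contribute at most $\frac12$. There are at most $2L^2$ other terms, each of the form
$$\frac1{2L}\mathbf 1\{l,l'\notin T\}\cos\big(y_l\pm y_{l'}-r^3\sqrt m\;\xi^\top\Sigma h\big),\qquad\xi=k_l\pm k_{l'},\quad\|\xi\|\ge1 .$$
Take $k=k'_l\pm k'_{l'}$ with the same sign. Unless the indicator vanishes identically, $\|k-\xi\|\le1/20$, and (2) gives $\xi^\top\Sigma k\ge0.4$.

For each $\omega$, integrate by parts $r$ times in $h$ along $k$. By Leibniz's rule, (6) and (7), the expectation of the indicator times the cosine is at most
$$\Big(\frac{4r^2\sqrt m+\sqrt m}{0.4\,r^3\sqrt m}\Big)^r\le2^{-r}\le m^{-4}$$
in absolute value. Hence $\mathbb EQ'^2\le\frac12+\frac1m$. The success probability is at most $(\frac12+\frac1m)/(4-m^{-1/2})^2\le0.04$. ∎

### C. Local protocols

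Fix the public randomness. Given the earlier reports, let $\nu_i$ be the law of report $i$ under $P_0$. Let $f_i(\cdot\mid u)\in[e^{-\epsilon},e^\epsilon]$ be its density relative to $\nu_i$ on input $u$. Relative to its law under $P_0$, the transcript has density
$$p_h=\prod_{i=1}^n(1+\langle a_i,h\rangle),\qquad a_i=\mathbb E_0[(f_i-1)u].$$
Each factor is at least $\frac12$, because $P_h\ge P_0/2$. By (5), $\|a_i\|^2\le8\epsilon^2$.

The matrix $J_i=\int a_ia_i^\top d\nu_i$ is determined before report $i$. The sum $J=\sum_iJ_i$ has trace at most $8\epsilon^2n\le8m^2/r^5$. Let $T$ be the set in (4), and let $k'_l=k_l$. If $l,l'\notin T$ and $k=k_l\pm k_{l'}$, then
$$2k^\top Jk\le V:=m/(er).$$

Fix such a $k$ and a point $h\in K$, and put
$$b_i=\frac{\langle a_i,k\rangle}{1+\langle a_i,h\rangle}\ \mathbf 1\Big\{2\sum_{j\le i}k^\top J_jk\le V\Big\}.$$
Under $p_h$ these are martingale differences whose conditional variances sum to at most $V$. Hence
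$$\mathbb E\Big|\prod_i(1+\zeta b_i)\Big|^2\le e^{|\zeta|^2V}\qquad\text{for all }\zeta\in\mathbb C .$$
Let $e_q$ be the coefficient of $\zeta^q$ in the product. Averaging over the circle $|\zeta|^2=q/V$ gives $\mathbb Ee_q^2\le(eV/q)^q$.

On the event $l,l'\notin T$ no truncation occurs, and $\partial_k^qp_h=q!\,e_q\,p_h$. The left side of (7) is thus at most $(eqV)^{q/2}\le m^{q/2}$. The transcript is smooth, and Lemma 1 applies.

### D. Gaussian mechanisms

Gaussian noise splits into $r$ independent pieces, and each piece can absorb one derivative. We state this in a form that will also cover Laplace noise.

Suppose the observation is $\sum_ia(X_i)+N(0,I)$ for some $a:\mathcal U\to\mathbb R^d$. Let $\mathcal B\subseteq\mathcal U$ be any set. Put $\psi(u)=0$ on $\mathcal B$, and elsewhere put
$$\psi(u)=\bigoplus_{j\ge1}\frac{(\sqrt r\,a(u))^{\otimes j}}{\sqrt{j!}},\qquad\text{so that}\qquad\langle\psi(u),\psi(u')\rangle=e^{r\langle a(u),a(u')\rangle}-1 .$$
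Define
$$B=\mathbb E_0[\psi(u)u^\top],\qquad J=2n^2B^\top B+8nr\,\mathbb E_0[\mathbf 1_{\mathcal B}\,uu^\top].$$

**Lemma 2.** *Suppose an orthogonal projection $\Pi$ has corank at most $m/r^2$, annihilates $\mathbb E_0[\mathbf 1_{\mathcal B}u]$, and satisfies $\operatorname{tr}(\Pi J\Pi)\le m^2/r^2$. Then the observation is smooth.*

*Proof.* Take $k'_l=\Pi k_l$. Let $T$ be the union of the sets (4) for $I-\Pi$ and for $\Pi J\Pi$. For $l\notin T$ we have $\|k'_l-k_l\|^2\le C_1/r$ and $k_l'^\top Jk'_l\le C_1m/r$. The first smoothness property follows. Moreover $k^\top Jk\le m$ for $k=k'_l\pm k'_{l'}$ with $l,l'\notin T$.

Let $w=\partial_kP_h$, that is, $w(u)=P_0(u)\langle k,u\rangle$. Identify measures on $\mathcal U$ with their images under $a$, and let $N_r=N(0,I/r)$. Then
$$\partial_k^qp_h=n(n-1)\cdots(n-q+1)\ N_r^{*r}*w^{*q}*P_h^{*(n-q)},$$
with the derivative vanishing for $q>n$. If $n<r$, then (7) follows from $\|w\|_1\le3$. Otherwise let $b=\lfloor n/r\rfloor\ge n/(2r)$. Regrouping the convolution gives
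$$\|\partial_k^qp_h\|_1\le\big(n\,\|N_r*w*P_h^{*(b-1)}\|_1\big)^q. \tag{8}$$

Split $w=w'+w''$, where $w''$ is the restriction to $\mathcal B$. Both parts have total mass zero, because $k$ lies in the range of $\Pi$. Cauchy–Schwarz in $L^2(N_r)$ gives
$$\|N_r*w'\|_1^2\le\sum_{u,u'}w'(u)w'(u')e^{r\langle a(u),a(u')\rangle}=\|Bk\|^2 .$$
The measure $w''*P_h^{*(b-1)}$ is the image of $P_h^{\otimes b}$ weighted by the centered average $\frac1b\sum_{i\le b}(w''/P_h)(X_i)$. Therefore
$$\|w''*P_h^{*(b-1)}\|_1^2\le\frac2b\,\mathbb E_0[\mathbf 1_{\mathcal B}\langle k,u\rangle^2].$$
Together these bound the right side of (8) by $(k^\top Jk)^{q/2}\le m^{q/2}$. ∎

For a Gaussian mechanism, subtract a constant from $\phi$ so that $\|\phi(u)\|\le\epsilon$. Take $a=\phi$, $\mathcal B=\emptyset$ and $\Pi=I$. Then $\|\psi(u)\|^2\le2r\epsilon^2$, and the first bound in (5) gives
$$\operatorname{tr}J\le8r(\epsilon n)^2\le m^2/r^2 .$$
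Lemmas 2 and 1 apply.

### E. Laplace and Staircase mechanisms

Center $\phi$ so that $\|\phi(u)\|_1\le\epsilon$. Coordinate $c$ of the Laplace noise is $\sqrt{2V_c}$ times a standard normal variable, where the $V_c$ are independent standard exponentials. Reveal the $V_c$. The observation then has the form of Section VI-D, with $a_c(u)=\phi_c(u)/\sqrt{2V_c}$.

Let $s_u=\|a(u)\|_1$, so that $\mathbb Es_u\le2\epsilon$. Since $\Pr[\epsilon/\sqrt{2V_c}>x]\le\epsilon^2/(2x^2)$, Jensen's inequality gives $\mathbb E(s_u-t/2)_+\le\epsilon^2/t$. Hence
$$\Pr[s_u>t]\le2\epsilon^2/t^2 .$$
Let $\mathcal B=\{u:s_u>1/(2\sqrt r)\}$. By Markov's inequality and a union bound, with probability at least $0.97$,
$$P_0(\mathcal B)\le800r\epsilon^2,\qquad\mathbb E_0s_u\le200\epsilon,\qquad\max_us_u\le20\epsilon m^2 .$$
Fix $V_c$ for which these hold. Since $\|\psi(u)\|_1\le2\sqrt r\,s_u$, we get
$$\bar s:=\mathbb E_0\|\psi\|_1=O(\sqrt r\,\epsilon),\qquad\mathbb E_0\|\psi\|^2=O(r\epsilon^2m^2).$$

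Call a coordinate $c$ of $\psi$ *heavy* if $\mathbb E_0|\psi_c|>2r^2\bar s/m$. There are at most $m/(2r^2)$ heavy coordinates. Let $\Pi$ project onto the orthogonal complement of the corresponding rows of $B$ and of $\mathbb E_0[\mathbf 1_{\mathcal B}u]$. Applying the second bound in (5) to the other rows gives
$$\operatorname{tr}(\Pi B^\top B\Pi)\le Cr\cdot\frac{2r^2\bar s}m\cdot\bar s+Cm^{-3}\,\mathbb E_0\|\psi\|^2=O(r^4\epsilon^2/m).$$
We have $\epsilon n\le m^{3/2}/r^5$, and hence $\epsilon^2n\le m/r^5$. Therefore
$$\operatorname{tr}(\Pi J\Pi)=O\big(r^4\epsilon^2n^2/m+r^2m\,\epsilon^2n\big)=O(m^2/r^3).$$
By Lemmas 2 and 1, a Laplace mechanism succeeds with probability at most $0.03+0.04$. A Staircase mechanism succeeds with probability at most $0.07e^\epsilon\le0.1$. This completes the proof of Theorem 3. ∎

## VII. Comparisons at a Constant Budget

Theorem 3 uses a budget that shrinks with $m$. A second task shows that periodic noise also helps at $\epsilon=1$.

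A record is now a pair $(j,b)\in\{1,\dots,m\}\times\{\pm1\}$, drawn with probability $(1+bh_j)/(2m)$. The unknown vector $h\in[-1,1]^m$ satisfies $\|h\|^2\ge m/4$. The *quadratic task* is to output a symmetric matrix $W$ with zero diagonal such that
$$\|W\|\le1,\qquad h^\top Wh\ge\sqrt m\log m .$$

**Theorem 4 (Constant Budget).** *As $m\to\infty$, a $(1,m^{-\log m})$-private noise-adding mechanism succeeds at the quadratic task with probability $1-o(1)$ from $n=\lceil m^{2/3}\log^2m\rceil$ records. At budget $1$, any Gaussian, Laplace or Staircase mechanism with $n\le m^{3/4}$, and any local protocol with $n\le m^{3/2}$, succeeds with probability $o(1)$ for some admissible $h$.*

*Proof. The mechanism.* Let $x_j$ be the sum of the signs of the records with index $j$. Put $L=2^m$, $g=\sqrt n/(9\log m)$ and $\eta=g/\sqrt L$. For every $\theta\in\{\pm1\}^m$ release
$$Y_\theta=\langle\theta,x\rangle/\sqrt n+Z_\theta\pmod{2\pi},$$
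where the $Z_\theta$ are independent with density $(1+\eta\cos z)/(2\pi)$.

Each coordinate is $\epsilon_0$-private with $\epsilon_0=4\eta/\sqrt n$. By [19], their composition is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-private with $\rho=L\epsilon_0^2/2=8/(81\log^2m)$. This gives the stated privacy.

The answer is $W=\tilde W/\|\tilde W\|$, where
$$\tilde W=-L^{-1/2}\sum_\theta\cos(Y_\theta)\,(\theta\theta^\top-I).$$
Put $t_j=\tan(x_j/\sqrt n)$ and $c=\prod_j\cos(x_j/\sqrt n)$. Since $\mathbb E\cos(s+Z_\theta)=\frac\eta2\cos s$, averaging over $\theta$ gives
$$\mathbb E[\tilde W\mid x]=\frac{gc}2\big(tt^\top-\operatorname{diag}(t_j^2)\big).$$
With probability $1-o(1)$ no index occurs four times, because $n^4/m^3\to0$. Then $c\ge e^{-3}$, $\|t\|^2\le4$ and $\|t-x/\sqrt n\|_1=o(1)$. Also $\langle x,h\rangle$ has mean at least $n/4$ and variance at most $n$, so $\langle t,h\rangle\ge\sqrt n/5$ with probability $1-o(1)$.

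Given such an $x$, the variable $h^\top\tilde Wh$ has mean $\Omega(gn)=\Omega(m\log^2m)$ and variance at most $2m^2$. The average of $(\theta\theta^\top-I)^2$ over $\theta$ is $(m-1)I$. The matrix Bernstein inequality [17, Thm. 5.4.1] therefore gives $\|\tilde W\|=O(\sqrt{m\log m})$ with probability $1-o(1)$. So $h^\top Wh=\Omega(\sqrt m\log^{3/2}m)$ with probability $1-o(1)$.

*The lower bounds.* Draw $h$ uniformly from $[-1,1]^m$. It is admissible with probability $1-o(1)$. Let $p=p_h(\omega)$ be the density of the observation, and let $\|\cdot\|_*$ denote the nuclear norm. We show below that
$$\mathbb E\|\nabla_hp/p\|^2\le\Gamma,\qquad\mathbb E\|\nabla_h^2p/p\|_*^2\le\Gamma^2,\qquad\text{with }\Gamma=O(\sqrt m). \tag{9}$$

We may assume that $W$ is a function of $\omega$, and is always symmetric with zero diagonal and norm at most one. Put $F=h^\top Wh$ and $\tau_j=(1-h_j^2)/2$. The matrix $W'_{jk}=\tau_j\tau_kW_{jk}$ has norm at most $\frac14$. Integration by parts gives $\mathbb E[h_j\varphi(h)]=\mathbb E[\tau_j\partial_j\varphi(h)]$. Applying this to $Fp$ in two distinct coordinates yields
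$$\mathbb EF^2=\mathbb E\Big[2\langle W',W\rangle+4\Big\langle W'Wh,\frac{\nabla p}p\Big\rangle+F\Big\langle W',\frac{\nabla^2p}p\Big\rangle\Big]\le\frac m2+\sqrt{m\Gamma}+\frac\Gamma4\sqrt{\mathbb EF^2}.$$
So $\mathbb EF^2=O(m)$, and the success probability is $O(\log^{-2}m)$. The Staircase case follows from the Laplace case. It remains to check (9) in the other three.

*Gaussian.* For $n\ge2$, write $Y=Y_1+Y_2+\sum_{i>2}\phi(X_i)$, where $Y_i=\phi(X_i)+N(0,I/2)$. Let $s_i$ be the score of $Y_i$, meaning the gradient in $h$ of its log-density. Then
$$\nabla p/p=n\,\mathbb E[s_1\mid Y],\qquad\nabla^2p/p=n(n-1)\,\mathbb E[s_1s_2^\top\mid Y].$$
Any two of the densities $\mu_u$ of $N(\phi(u),I/2)$ satisfy $\int\mu_u^2/\mu_{u'}\le e^2$. By convexity, the same holds with a mixture in the denominator. Each coordinate of $s_1$ thus has second moment $O(m^{-2})$. Since $s_1$ and $s_2$ are independent given $h$, Jensen's inequality gives $\Gamma=O(n^2/m)$. For $n=1$ the Hessian vanishes and the gradient bound is unchanged, here and in the next case.

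*Laplace.* Center $\phi$ so that $\|\phi(u)\|_1\le1$, and let $\mu$ be the noise density. Privacy gives $|\partial_jp|/p=O(n/m)$, which handles the gradient.

Indicators of intervals give a map $\chi$ from $\mathbb R^d$ into a Hilbert space with $\chi(0)=0$ and $\|\chi(z)-\chi(z')\|^2=\|z-z'\|_1$. Expanding the squares shows that
$$\frac{\mu(z-a-a')}{\mu(z)}=\frac{\mu(z-a)}{\mu(z)}\cdot\frac{\mu(z-a')}{\mu(z)}\cdot e^{2\langle\chi(z-a)-\chi(z),\,\chi(a')\rangle}.$$
Fix $z$ and expand the exponential in tensor powers. For $\|a\|_1,\|a'\|_1\le1$, the right side becomes an inner product of two vectors of norm $O(1)$, one depending on $a$ and the other on $a'$. An $m\times m$ matrix of such entries has nuclear norm $O(m)$.

With $S=\sum_{i>2}\phi(X_i)$, we have $p(y)\ge e^{-2}\,\mathbb E\mu(y-S)$ and
$$\partial_j\partial_kp(y)=\frac{n(n-1)}{4m^2}\sum_{b,b'}bb'\,\mathbb E\mu\big(y-S-\phi(j,b)-\phi(k,b')\big).$$
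Again $\Gamma=O(n^2/m)$.

*Local.* As in Section VI-C, $p$ is a product of $n$ factors that are affine in $h$. Their logarithmic gradients $b_i$ are martingale differences, and privacy gives $\|b_i\|=O(m^{-1/2})$. We have
$$\nabla p/p=\sum_ib_i,\qquad\nabla^2p/p=\Big(\sum_ib_i\Big)\Big(\sum_ib_i\Big)^\top-\sum_ib_ib_i^\top .$$
Burkholder's inequality gives $\mathbb E\|\sum_ib_i\|^4=O(n^2/m^2)$, so $\Gamma=O(n/m)$. ∎

## VIII. Discussion

Measured by $\epsilon n$ and up to logarithms, the best noise saves at most a square root over Gaussian noise and a cube root over Laplace or Staircase noise. Removing the trusted curator costs at most a fourth power. A Podium distribution on a torus attains all three limits. Periodic noise can do this because it carries a faint trace of very many nonlinear functions of the sum, which the classical shapes erase.

Our tasks were built to exhibit these gaps, and each has many correct answers. We claim no improvement for ordinary mean estimation. We have not addressed running time, and the mechanism of Theorem 4 has exponentially many coordinates. The results concern a single noisy release.

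We have also not found the exact exponents when $\epsilon$ is held constant. By Theorems 2 and 4, with negligible $\delta$ they lie in $[9/8,2]$ for Gaussian noise, in $[9/8,3]$ for Laplace and Staircase noise, and in $[9/4,4]$ for local protocols.
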